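# SIGMOID CONTACT SMOOTHING RECOVERS THE BOUNDARY TERM THROUGH COUPLED AND INTERSECTING CONTACTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentiating a hard contact rollout omits a boundary integral from the gradient of the expected return. A recent theorem shows that one sigmoid gate restores this integral as its sharpness κ grows, and leaves multi-step solvers and intersecting events open. We prove the theorem for any finite network of gates, in which each gate may alter all later gaps and switching surfaces may intersect. The result holds at a prescribed parameter and needs only $C^1$ gaps. Its geometric hypothesis is a rank condition that reduces to the known one for one gate and holds for almost every choice of contact margins in a smooth simulator. A backpropagation path through $k$ gates can have size $\kappa^k$. Nevertheless, its expectation has a finite, explicit limit, and these limits sum to the boundary term. We also identify the leading term of the second moment, expand the bias to all orders, and allow Gaussian noise when the gaps are semialgebraic. A three-gate example shows that regularity of the hard rollout alone is insufficient: the expected gradient can diverge while the hard return is constant.

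## 1 INTRODUCTION

A pathwise gradient differentiates a rollout with its contact modes held fixed. If a change of mode makes the return jump, the average of these gradients misses a surface integral (Lee et al., 2018; Suh et al., 2022). Schwarke et al. (2025) multiply each contact impulse by a sigmoid of its gap. Anonymous (2027) proved that, for one gate with a regular switching surface and compactly supported noise, the derivative through the sigmoid converges in expectation to the missing integral. That theorem extends results on smoothed payoffs (Liu & Hong, 2011; Yang & Zhang, 2026). It does not treat gates that interact.

Other work handles several discontinuities in different settings. Building on Khajwal et al. (2023), Wagner et al. (2024) prove gradient convergence and variance bounds for nested sigmoid conditionals. They need no rank condition, but their parameter acts only through a diffeomorphism of the noise, which carries all surfaces along together. A policy parameter generally does not act this way. Lakshtanov (2026) and Scheffler et al. (2026) construct unbiased estimators by adding corrections to the hard gradient. Gao et al. (2026) estimate the jumps by rerunning the simulator with a switch flipped. These three methods do not differentiate through a gated rollout.

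Interaction creates a specific difficulty. As one activation passes from 0 to 1, it can drive a later gap through zero, even if that gap is far from zero in both hard branches. Layers then form inside layers, and the gradient contains products of many large sigmoid derivatives. We treat the activations as additional coordinates, as is done for discontinuous differential equations (Filippov, 1988; Jeffrey, 2018). In the enlarged space, each product of sigmoid derivatives converges to a surface measure.

**Contributions.** *Gate consistency.* Theorem 1 extends the main theorem of Anonymous (2027) from one gate to any finite coupled network, with no additional differentiability, and gives the limit of every backpropagation path. Proposition 4 covers unbounded noise. *Finite-κ theory.* The second moment is governed by the longest chain of gates that switch together (Proposition 5). For smooth data, the bias expands to all orders without a separate hypothesis on co-area densities (Proposition 6). *Examples.* Every exponent in the second-moment law is attained, and both consistency and the expansion can fail without the rank condition.

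## 2 BACKGROUND

### 2.1 SETUP

Let $\Theta\subset\mathbb R^d$ and $U\subset\mathbb R^m$ be open sets of parameters and noise values, and fix $\theta_0\in\Theta$. Number the contact decisions $1,\dots,n$ in the order of evaluation. Running the simulator with prescribed activations $a\in[0,1]^n$ produces gaps $g_j(a,\theta,\xi)$ and a return $\Lambda(a,\theta,\xi)$. The gap $g_j$ depends on $a$ only through $a_1,\dots,a_{j-1}$. Every finite unroll of gated steps has this form, by substitution. The symbol $\partial$ denotes a partial derivative with the other arguments, including $a$, held fixed.

**Assumption 1 (Data).** The gaps are $C^1$ on a neighborhood of $[0,1]^n\times\Theta\times U$. The functions $\Lambda$ and $\partial_a\Lambda$ are continuous. The noise density $p$ is continuous and supported in a compact set $K\subset U$.

The hard rollout and its objective are defined recursively by
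$$b_j=\mathbf 1\{g_j(b,\theta,\xi)<0\},\qquad L=\Lambda(b,\theta,\xi),\qquad F(\theta)=\mathbb E[L].$$
Allowing any activation at a zero gap gives the *relaxed contact set*
$$\mathcal M(\theta)=\{(a,\xi)\in[0,1]^n\times U:\ a_jg_j\le 0\le(1-a_j)g_j\ \text{ for all }j\}.$$
At a point of this set, put
$$J=\{j:g_j=0\},\qquad P=\{j:0<a_j<1\}\subset J.$$
The point is *regular* if the Jacobian $\partial g_J/\partial(a_P,\xi)$ has rank $|J|$.

**Assumption 2 (Regular contacts).** Every point of $\mathcal M(\theta_0)$ with $\xi\in K$ is regular.

Thus the noise and the partly open gates must together move the vanishing gaps independently. The number of vanishing gaps may exceed $m$. For $n=1$, the assumption says exactly that $\partial_\xi g\ne0$ on $\{g=0\}\cap K$.

This is the linear independence qualification for complementarity constraints (Scheel & Scholtes, 2000). Scholtes & Stöhr (2001) proved its genericity in that setting, and the same use of Sard's theorem applies here.

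**Proposition 1 (Regularity is typical).** *Suppose Assumption 1 holds.*

1. *Assumption 2 persists under small changes of $\theta_0$ and $C^1$-small changes of $g$.*
2. *If $g$ is $C^{m+1}$, the gaps $g_j-\eta_j$ satisfy Assumption 2 for almost every vector of margins $\eta\in\mathbb R^n$.*
3. *Assumption 2 holds at every parameter if each gap receives fresh noise, meaning that $m\ge n$, $\partial_{\xi_j}g_j\neq0$, and $\partial_{\xi_j}g_i=0$ for $i<j$.*

### 2.2 THE TRANSPORT IDENTITY

Let $\Sigma_j$ be the set of $\xi$ for which $j$ is the first index with $g_j(b,\theta,\xi)=0$, and let $\Sigma=\bigcup_j\Sigma_j$. On $\Sigma_j$, let $[\![L]\!]$ be the return with $b_j$ forced to 0 minus the return with $b_j$ forced to 1. Later decisions are recomputed in both runs. The boundary term is
$$B(\theta)=\sum_{j=1}^n\int_{\Sigma_j}[\![L]\!]\,\frac{\partial_\theta g_j}{\|\partial_\xi g_j\|}\,p\,d\mathcal H^{m-1}.\tag{1}$$

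**Proposition 2 (Transport identity).** *Under Assumptions 1 and 2, if $\partial_\theta\Lambda$ exists and is continuous, then $F$ is $C^1$ near $\theta_0$ and $\nabla F=\mathbb E[\nabla_\theta L]+B$.*

Identities of this kind are classical (Uryasev, 1995). Appendix C proves this version.

### 2.3 SIGMOID CONTACT GATING

With $\sigma(t)=(1+e^{-t})^{-1}$, the gated rollout is
$$a^\kappa_j=\sigma\big(-\kappa g_j(a^\kappa,\theta,\xi)\big),\qquad L_\kappa=\Lambda(a^\kappa,\theta,\xi).$$
The slope of gate $j$ along this rollout is
$$q_j=\kappa\sigma'(\kappa g_j)=\kappa a_j^\kappa(1-a_j^\kappa)\le\kappa e^{-\kappa|g_j|}.$$

## 3 GATE CONSISTENCY

### 3.1 THE GATE TERM AND ITS PATHS

The *gate term* is $Z_\kappa=\sum_j\partial_{a_j}\Lambda\,\nabla_\theta a_j^\kappa$. When $\partial_\theta\Lambda$ is continuous, $\nabla_\theta L_\kappa=\partial_\theta\Lambda+Z_\kappa$. The chain rule gives
$$\nabla_\theta a_j^\kappa=-q_j\Big(\partial_\theta g_j+\sum_{i<j}\partial_{a_i}g_j\,\nabla_\theta a_i^\kappa\Big).\tag{2}$$
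Unrolling (2) produces one term for each nonempty *path* $S=\{j_1<\dots<j_k\}$:
$$Z_\kappa=\sum_{S\neq\emptyset}c_S\,q_S,\qquad q_S=\prod_{j\in S}q_j,\qquad c_S=(-1)^k\,\partial_{a_{j_k}}\Lambda\,\Big(\prod_{i<k}\partial_{a_{j_i}}g_{j_{i+1}}\Big)\partial_\theta g_{j_1}.\tag{3}$$
The weight $c_S$ is a continuous function of $(a,\theta,\xi)$ that does not involve κ. The factor $q_S$ can be as large as $(\kappa/4)^k$.

Let $\mathcal M_S\subset\mathcal M(\theta)$ be the set where $P=J=S$. Near its regular points, it is an $m$-dimensional manifold. Give it the co-area measure
$$d\nu_S=\frac{d\mathcal H^m}{\sqrt{\det(A_SA_S^\top)}},\qquad A_S=\frac{\partial g_S}{\partial(a_S,\xi)}.$$
For $S=\emptyset$, set $q_S=1$. Then $\mathcal M_\emptyset$ is the graph of $b$ over $U\setminus\Sigma$, and $d\nu_\emptyset=d\xi$.

**Proposition 3 (Limits of path measures).** *Let the gaps be as in Assumption 1. Let $f(a,\theta,\xi)$ be continuous and vanish for $(a,\xi)$ outside a compact set $T\subset[0,1]^n\times U$. Suppose every point of $\mathcal M(\theta_0)\cap T$ is regular. Then, for every $S\subset\{1,\dots,n\}$,*
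$$\int f(a^\kappa,\theta,\xi)\,q_S\,d\xi\ \longrightarrow\ \int_{\mathcal M_S}f\,d\nu_S\qquad(\kappa\to\infty),\tag{4}$$
*uniformly for θ near $\theta_0$. If $g$ and $f$ are $C^\infty$, the left side is a $C^\infty$ function of $(1/\kappa,\theta)$ up to $1/\kappa=0$.*

### 3.2 THE PATHS SUM TO THE BOUNDARY TERM

**Theorem 1 (Consistency of coupled gates).** *Under Assumptions 1 and 2, $\mathbb E\|Z_\kappa\|$ stays bounded as $\kappa\to\infty$, and*
$$\mathbb E[c_Sq_S]\longrightarrow B_S:=\int_{\mathcal M_S}c_S\,p\,d\nu_S,\qquad\quad \mathbb E[Z_\kappa]\longrightarrow\sum_{S\ne\emptyset}B_S=B.$$
*The bound and both limits are uniform for θ near $\theta_0$.*

*Proof idea.* For a partly open gate, the gate equation can be written as $g_j+\kappa^{-1}\sigma^{-1}(a_j)=0$, a regular perturbation of $g_j=0$. For a saturated gate with nonzero gap, it is a regular perturbation of $a_j=0$ or $a_j=1$. In the remaining case, the gap vanishes and the activation is at an endpoint. Assumption 2 then allows both $g_j$ and $a_j$ to serve as coordinates. In these coordinates the gates decouple, which proves (4) (Appendix B). Uniform convergence and Proposition 2 identify the sum of the limits (Appendix C).

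**Corollary 1 (The full gradient).** *If, in addition, $\partial_\theta\Lambda$ exists and is continuous, then $\mathbb E[\nabla_\theta L_\kappa]\to\nabla F$ uniformly near $\theta_0$.*

**Remark 1 (Scope).** It suffices that $p$ be bounded and continuous near $K\cap\Sigma$. A cutoff splits such a density into a continuous part and a part supported on a compact set disjoint from Σ. On that set, induction on $j$ shows that $a^\kappa\to b$ uniformly and that all gaps stay away from zero, so $Z_\kappa$ is exponentially small. With this observation, the case $n=1$ is Theorem 1 of Anonymous (2027).

Theorem 1 also holds with separate sharpnesses $\kappa_j\to\infty$, at arbitrary relative speeds. Its proof is unchanged when $h=1/\kappa$ is replaced by the vector $(1/\kappa_j)_j$.

**Proposition 4 (Unbounded noise).** *Let $U=\mathbb R^m$ and drop compact support from Assumption 1. Suppose that the gaps are semialgebraic and that every point of $\mathcal M(\theta_0)$ is regular. Suppose also that $p(\xi)\max_a\|\partial_a\Lambda(a,\theta_0,\xi)\|$ decays faster than every power of $\|\xi\|$. Then, at $\theta_0$, the integrals in (1) converge absolutely and $\mathbb E[Z_\kappa]\to B$.*

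This includes regular polynomial simulators with Gaussian noise.

## 4 FINITE-κ THEORY

Everything in this section is evaluated at $\theta_0$. Call a path $S$ *live* if the support of $p\,c_S$ contains a point of $\mathcal M(\theta_0)$ where $g_S=0$. Let $\ell$ be the largest size of a live path, with $\ell=1$ if there is none. It is at most the number of gaps that vanish at a single point of $\mathcal M(\theta_0)$, however long the rollout is.

**Proposition 5 (Second moment).** *Under Assumptions 1 and 2,*
$$\lim_{\kappa\to\infty}\kappa^{-\ell}\,\mathbb E\|Z_\kappa\|^2=\sum_{|S|=\ell}\int_{\mathcal M_S}\|c_S\|^2\prod_{j\in S}a_j(1-a_j)\;p\,d\nu_S.$$

If no gap depends on an activation, then $\ell=1$. Intersections alone therefore preserve the linear bound known for one gate, and faster growth requires coupling.

**Proposition 6 (Bias expansion).** *Suppose also that $g$, Λ and $p$ are $C^\infty$. There are vectors $C_1,C_2,\dots$ such that, for every $r\ge1$,*
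$$\mathbb E[Z_\kappa]=B+\sum_{i=1}^{r-1}C_i\kappa^{-i}+O(\kappa^{-r}).$$

The expansion justifies classical Richardson extrapolation.

**Corollary 2 (Bias–variance scaling).** *Under the hypotheses of Proposition 6, fix $r\ge1$. Choose weights with $\sum_{i=1}^r\omega_i=1$ and $\sum_{i=1}^r\omega_ii^{-k}=0$ for $1\le k<r$. At $\kappa=N^{1/(2r+\ell)}$, the mean of $N$ independent copies of $\sum_i\omega_iZ_{i\kappa}$ estimates $B$ with mean-squared error $O(N^{-2r/(2r+\ell)})$.*

## 5 EXAMPLES

Take $d=m=1$ and $\theta_0=0$. Let $p$ be smooth and supported in $K=[-\frac12,\frac12]$, with $p(0)>0$.

*An impact that moves between steps.* A ball approaches the floor with velocity $-1$. The first gated impulse changes its velocity to $2a_1-1$. With unit time step,
$$g_1=\theta+\xi,\qquad g_2=\theta+\xi+2a_1-1.$$
Let $\Lambda=a_1+a_2$ count the impacts. Exactly one occurs, so $L=1$ and $B=0$. Over $K$, the second gap vanishes on $\mathcal M(0)$ only when $\xi=0$ and $a_1=\frac12$. There $\partial(g_1,g_2)/\partial(\xi,a_1)$ has determinant 2, so Assumption 2 holds. Theorem 1 gives
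$$B_{\{1\}}=-p(0),\qquad B_{\{2\}}=0,\qquad B_{\{1,2\}}=p(0).$$
The second hard gap never vanishes on $K$, yet the path through both gates is needed for the correct limit.

*Every second-moment exponent occurs.* Let $g_1=\theta+\xi$, let $g_j=\frac12-a_{j-1}$ for $j\ge2$, and let $\Lambda=a_n$. A nonempty $J$ has the form $\{1,\dots,k\}$ with $a_1=\dots=a_{k-1}=\frac12$. The Jacobian of $g_J$ in $(\xi,a_1,\dots,a_{k-1})$ is diagonal with entries $\pm1$, so every point is regular. Only the full path has nonzero weight. For it, $c_S=-1$ and $d\nu_S=da_n$. Hence
$$\mathbb E[Z_\kappa]\to-p(0),\qquad \mathbb E[Z_\kappa^2]\sim\tfrac16p(0)\,\kappa^n.$$

*Regular hard branches do not suffice.* Let
$$g_1=\xi,\qquad g_2=(2a_1-1)^4-\theta,\qquad g_3=\tfrac12-a_2,\qquad\Lambda=a_3.$$
At binary activations the gaps are $\xi$, $1-\theta$ and $\pm\frac12$. The hard rollout therefore has one regular switching point, and $L\equiv0$ for $\theta<1$. Regularity fails only where $a_1=\frac12$.

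By (3), $Z_\kappa=q_2q_3\ge0$. Take $\theta=0$, $\kappa\ge1$ and $|\xi|\le\kappa^{-3/2}$. The bound $\sigma'\le\frac14$ gives successively $|2a_1^\kappa-1|\le\kappa^{-1/2}$, $\kappa|g_2|\le\kappa^{-1}$ and $\kappa|g_3|\le1$. Thus $Z_\kappa\ge\sigma'(1)^2\kappa^2$ on this interval. For some $c>0$ and all large κ,
$$\mathbb E[Z_\kappa]\ge c\sqrt\kappa,\qquad\text{although }B=F'(0)=0.$$

*Coincident surfaces can create logarithms.* Let $g_1=\theta+\xi$, $g_2=g_1-a_1$ and $\Lambda=a_2$. Regularity fails at $\xi=a_1=0$. Both returns depend only on $\theta+\xi$, so
$$\mathbb E[Z_\kappa]-F'(0)=-\int\big(L_\kappa(0,\xi)-\mathbf 1\{\xi<0\}\big)\,p'(\xi)\,d\xi.$$
Substituting $\xi=t\log\kappa/\kappa$ gives $L_\kappa=\sigma\big(\kappa/(1+\kappa^t)-t\log\kappa\big)$. The difference in the integral tends to 1 for $0<t<1$. Its absolute value is at most $\kappa^t$ for $t<0$ and at most $e\kappa^{-t}$ for $t>1$. By dominated convergence, the bias is
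$$\big(-p'(0)+o(1)\big)\frac{\log\kappa}{\kappa}.$$
So Proposition 6 also fails without Assumption 2.

## 6 LIMITATIONS

(L1) *Degenerate contacts.* Assumption 2 is sufficient and cannot be dropped, but we do not claim that it is necessary. A resting contact that exactly repeats an earlier gap can violate it. Fresh noise or almost any perturbation of the margins restores it (Proposition 1).

(L2) *Other nonsmooth operations.* The gaps must be $C^1$ when the activations are prescribed.

(L3) *Constants.* We do not bound the constants in terms of the horizon, and we do not analyze an optimization algorithm.

(L4) *Tails.* For unbounded noise, we prove only the limit of the gate term, and only for semialgebraic gaps.

## 7 CONCLUSION

Under a generic rank condition, backpropagation through a finite network of sigmoid contacts recovers the whole boundary term, including at intersections and across time steps. Each path contributes an integral over one stratum of the relaxed contact set. The sum depends only on the hard rollout, while the second moment depends on chains of gates that the hard rollout may never reveal.

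## A TECHNICAL PRELIMINARIES

**Co-area measures.** Let $H$ be a $C^1$ map from an open subset of $\mathbb R^{n+m}$ to $\mathbb R^n$, of full rank on its zero set. Write $\delta(H)$ for the measure $\mathcal H^m/\sqrt{\det(DH\,DH^\top)}$ on that set. This is the Leray measure (Gelfand & Shilov, 1964). We use three standard rules, which follow from the area formula.

- **(R1)** If $\{H=0\}$ is a graph over $x'$ in coordinates $(x,x')\in\mathbb R^n\times\mathbb R^m$, and $|\det\partial_xH|=1$, then $\delta(H)=dx'$.
- **(R2)** If $\widetilde H$ has the same zero set and $DH=A\,D\widetilde H$ there, then $\delta(H)=|\det A|^{-1}\delta(\widetilde H)$.
- **(R3)** For a $C^1$ diffeomorphism Ψ, $\int f\,\delta(H)=\int(f\circ\Psi)\,|\det D\Psi|\,\delta(H\circ\Psi)$.

On $\mathcal M_S$, each $a_j$ with $j\notin S$ is locally a constant $\beta_j\in\{0,1\}$. Row reduction shows that, locally,
$$\nu_S=\delta\big(g_S,\ (a_j-\beta_j)_{j\notin S}\big).\tag{5}$$

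**Lemma 1 (Localization).** *Let $T\subset[0,1]^n\times U$ be compact, and let $V$ be an open neighborhood of $\mathcal M(\theta_0)\cap T$. For θ near $\theta_0$ and large κ, the set $V$ contains $\mathcal M(\theta)\cap T$ and all points $(a^\kappa(\theta,\xi),\xi)\in T$.*

*Proof.* Since $t\sigma(-t)\le1$ for all real $t$, points of either kind satisfy
$$a_jg_j\le1/\kappa,\qquad(1-a_j)g_j\ge-1/\kappa.\tag{6}$$
A sequence of such points in $T\setminus V$, with $\theta\to\theta_0$ and $\kappa\to\infty$, would have a limit point in $(\mathcal M(\theta_0)\cap T)\setminus V$. This set is empty. □

## B PROOF OF PROPOSITION 3

*Step 1: a chart that survives the hard limit.* Fix $z^*=(a^*,\xi^*)\in\mathcal M(\theta_0)\cap T$, with index sets $P\subset J$. Put $Q=J\setminus P$ and $I=\{1,\dots,n\}\setminus J$. Work in a neighborhood where $g_j$ keeps its sign for $j\in I$, and where $0<a_j<1$ for $j\in P$.

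Write $h=1/\kappa$. On $\{t\ne0\}$, the functions $\sigma(-t/|h|)$ and $|h|^{-1}\sigma'(t/|h|)$ extend smoothly across $h=0$, with values $\mathbf 1\{t<0\}$ and $0$. Define
$$\begin{aligned}
w_j&=a_j-\sigma(-g_j/|h|)&&(j\in I),\\
w_j&=g_j+h\,\sigma^{-1}(a_j)&&(j\in P),\\
(s_j,\alpha_j)&=(g_j,a_j)&&(j\in Q).
\end{aligned}$$
These $n+|Q|$ functions are jointly $C^1$ in $(h,\theta,a,\xi)$. At $(0,\theta_0,z^*)$, their differentials in $(a,\xi)$ are $da_j$ for $j\notin P$ and $dg_j$ for $j\in J$. Regularity says that these differentials are independent. Complete them to a basis with linear functions $y\in\mathbb R^{m-|Q|}$ of $(a,\xi)$.

By the inverse function theorem with parameters, $(w,s,\alpha,y)$ is a coordinate system on a fixed neighborhood $V_*$ of $z^*$, for all $(h,\theta)$ near $(0,\theta_0)$. Its inverse $\Psi_{h,\theta}$ is jointly $C^1$, so $\mathcal J=|\det D\Psi_{h,\theta}|$ is jointly continuous. Both are smooth if $g$ is smooth.

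Cover $\mathcal M(\theta_0)\cap T$ by finitely many such neighborhoods. Choose smooth functions, compactly supported in them, that sum to 1 near this set. Extend $f$ to a neighborhood of the activation cube with the same regularity; the extension does not affect (4). By Lemma 1, it suffices to treat $f$ multiplied by one of these functions. We may therefore assume that $f$ is supported, in $(a,\xi)$, in a fixed compact subset of one $V_*$.

*Step 2: an exact formula.* For $h>0$, put $H_j=a_j-\sigma(-\kappa g_j)$. The zero set of $H$ is the graph of $a^\kappa$, and $\partial_aH$ is triangular with unit diagonal. By (R1), $\delta(H)=d\xi$.

Form $\widetilde H$ by replacing $H_j$ with $w_j$ for $j\in P$. The zero set is unchanged, and on it
$$dH_j=da_j+q_j\,dg_j=q_j\,dw_j\qquad(j\in P).$$
Rule (R2) gives $d\xi=q_P^{-1}\delta(\widetilde H)$. In the chart, $\widetilde H$ has components $w$ and $\alpha-\sigma(-s/h)$, with σ applied coordinatewise. Rules (R3) and (R1) now give
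$$\int f\,q_S\,d\xi=\int G\big(h,\theta,s,\sigma(-s/h),y\big)\prod_{j\in S\cap Q}\frac{\sigma'(s_j/h)}h\;ds\,dy,\tag{7}$$
where
$$G(h,\theta,s,\alpha,y)=f\,\mathcal J\prod_{j\in S\cap I}\frac{\sigma'(g_j/|h|)}{|h|}\prod_{j\in P\setminus S}\frac h{a_j(1-a_j)}\tag{8}$$
is evaluated at the point with coordinates $(0,s,\alpha,y)$.

Extend $G$ by zero outside the chart. It is continuous, including at $h=0$. For $(h,\theta)$ in a small compact neighborhood of $(0,\theta_0)$, its support lies in a fixed compact set. It is smooth if $f$ and $g$ are smooth.

*Step 3: the limit.* Substitute $s_j=ht_j$ for $j\in S\cap Q$. The integrand in (7) is then bounded by a constant times $\prod_{j\in S\cap Q}\sigma'(t_j)$, and the other variables range over a bounded set. By uniform continuity of $G$ and dominated convergence, (7) converges uniformly in θ.

After the further substitution $\alpha_j=\sigma(-t_j)$, the limit is the integral of $G(0,\theta,\cdot)$ over
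$$\{s_j=0,\ 0<\alpha_j<1\ \text{ for } j\in Q\cap S\}\ \cap\ \{s_j\ne0,\ \alpha_j=\mathbf 1\{s_j<0\}\ \text{ for } j\in Q\setminus S\},\tag{9}$$
with respect to $d\alpha_{Q\cap S}\,ds_{Q\setminus S}\,dy$.

If $S$ meets $I$ or omits an element of $P$, then (8) vanishes at $h=0$. In that case $\mathcal M_S\cap V_*$ is empty, so (4) holds.

Otherwise $P\subset S\subset P\cup Q$, and $G=f\mathcal J$ at $h=0$. Conditions (9), together with $w=0$, describe exactly $\mathcal M_S\cap V_*$. Up to additive constants, the defining functions in (5) are the coordinates $w$, $s_{Q\cap S}$ and $\alpha_{Q\setminus S}$. By (R3) and (R1), the limit is $\int f\,d\nu_S$.

*Step 4: smooth dependence on $h$.* Suppose $G$ is smooth. Integrate (7) in one variable $s_j$ at a time, suppressing the other arguments of $G$. Each integration has one of two forms:
$$\int G\big(s,\sigma(-s/h)\big)\frac{\sigma'(s/h)}h\,ds=\int G\big(ht,\sigma(-t)\big)\,\sigma'(t)\,dt,$$
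$$\int G\big(s,\sigma(-s/h)\big)\,ds=\int G(s,\mathbf 1_{s<0})\,ds+h\int\big[G(ht,\sigma(-t))-G(ht,\mathbf 1_{t<0})\big]\,dt.$$
Both $\sigma'(t)$ and $|\sigma(-t)-\mathbf 1_{t<0}|$ are at most $e^{-|t|}$. Hence every derivative of either $t$-integrand, in $h$ and the suppressed arguments, is bounded by $C(1+|t|)^ke^{-|t|}$ for some $C$ and $k$. For the bracket, this uses the mean value theorem in α.

The right sides are therefore smooth across $h=0$, and they remain compactly supported in the remaining chart variables. Repeating this for each $j\in Q$ and integrating in $y$ proves the last assertion. □

## C PROOFS OF PROPOSITIONS 1 AND 2, THEOREM 1 AND COROLLARY 1

*Proof of Proposition 1.* For part 1, suppose nonregular points over $K$ exist for a sequence of parameters tending to $\theta_0$ and gaps tending to $g$ in $C^1$ on compact sets. A subsequence of these points converges to a point of $\mathcal M(\theta_0)$ over $K$, with index sets $J$ and $P$. Along the subsequence, the index sets eventually satisfy $J'\subset J$ and $P'\supset P$. Full row rank survives a small perturbation, deletion of rows and addition of columns. This is a contradiction.

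For part 2, fix $P\subset J$ with $J\neq\emptyset$, and fix binary values of $a_j$ for $j\notin P$. The map $(a_P,\xi)\mapsto g_J$ is $C^{m+1}$, and its source dimension exceeds its target dimension by at most $m$. By Sard's theorem, its critical values form a null set. A nonregular point for $g-\eta$ makes $\eta_J$ a critical value of one of these finitely many maps.

For part 3, the matrix $\partial g_J/\partial\xi_J$ is triangular with nonzero diagonal. □

*Proof of Proposition 2.* For $\beta\in\{0,1\}^n$, put $\varepsilon_j=1-2\beta_j$ and $g_j^\beta=g_j(\beta,\cdot,\cdot)$. Define
$$R_\beta=\{\varepsilon_ig_i^\beta>0\ \text{for all }i\},\qquad\Sigma_{\beta,j}=\{g_j^\beta=0,\ \varepsilon_ig_i^\beta>0\ \text{for }i\ne j\}.$$
Assumption 2 holds near $\theta_0$ by Proposition 1. In particular, $\Sigma\cap K$ is Lebesgue-null, and $F=\sum_\beta F_\beta$ with $F_\beta=\int_{R_\beta}\Lambda(\beta,\theta,\xi)\,p\,d\xi$.

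Fix β and consider the auxiliary, uncoupled network with gaps $g_j^\beta$. Choose smooth functions $\phi_j$ with $\phi_j(\beta_j)=1$ and $\phi_j=0$ near $1-\beta_j$.

Let $(a,\xi)$ lie in the auxiliary relaxed set at $\theta_0$, with $\xi\in K$ and $a_j\in\operatorname{supp}\phi_j$ for all $j$. Since $a_j\ne1-\beta_j$, we have $\varepsilon_jg_j^\beta\ge0$. Thus $(\beta,\xi)\in\mathcal M(\theta_0)$. At this point $P$ is empty, so Assumption 2 makes the ξ-gradients of the vanishing $g_j^\beta$ independent. Hence $(a,\xi)$ is regular for the auxiliary network.

We may therefore apply Proposition 3 to
$$F_{\beta,\kappa}(\theta)=\int\prod_j\phi_j\big(\sigma(-\kappa g_j^\beta)\big)\,\Lambda(\beta,\theta,\xi)\,p\,d\xi$$
and to its gradient, using $S=\emptyset$ and $S=\{j\}$. In the auxiliary network, $d\nu_{\{j\}}=da_j\,d\mathcal H^{m-1}/\|\partial_\xi g_j^\beta\|$. Also, $-\int_0^1\phi_j'=\varepsilon_j$. Uniformly near $\theta_0$, we obtain $F_{\beta,\kappa}\to F_\beta$ and
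$$\nabla F_{\beta,\kappa}\longrightarrow\int_{R_\beta}\partial_\theta\Lambda(\beta,\cdot)\,p\,d\xi+\sum_j\varepsilon_j\int_{\Sigma_{\beta,j}}\Lambda(\beta,\cdot)\frac{\partial_\theta g_j^\beta}{\|\partial_\xi g_j^\beta\|}\,p\,d\mathcal H^{m-1}.$$
So $F_\beta$ is $C^1$, with this gradient.

It remains to sum over β. A point of $\Sigma_{\beta,j}$ lies in $\Sigma_j$, and β is one of its two forced rollouts. Conversely, each forced rollout β at $\xi\in\Sigma_j\cap K$ satisfies $(\beta,\xi)\in\mathcal M(\theta)$. By regularity, the points where a second gap of that rollout vanishes lie in finitely many $C^1$ submanifolds of codimension two.

Hence $\mathcal H^{m-1}$-almost every point of $\Sigma_j\cap K$ belongs to exactly two sets $\Sigma_{\beta,j}$. The two rollouts agree before index $j$, so they have the same $g_j^\beta$, and their signs $\varepsilon_j$ are opposite. Their contributions combine to give (1). □

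*Proof of Theorem 1 and Corollary 1.* Apply Proposition 3 with $T=[0,1]^n\times K$. Taking for $f$ the components of $c_Sp$ gives the limit of each path. Taking $f=\|c_S\|p$ and summing over $S$ bounds $\mathbb E\|Z_\kappa\|$. Both conclusions are uniform near $\theta_0$.

Suppose first that $\partial_\theta\Lambda$ is continuous. Then $F_\kappa=\mathbb E[L_\kappa]$ is $C^1$, with
$$\nabla F_\kappa=\mathbb E[\nabla_\theta L_\kappa]=\mathbb E[\partial_\theta\Lambda(a^\kappa,\theta,\xi)]+\mathbb E[Z_\kappa].$$
The case $S=\emptyset$ of Proposition 3 gives $F_\kappa\to F$ and $\mathbb E[\partial_\theta\Lambda(a^\kappa,\theta,\xi)]\to\mathbb E[\nabla_\theta L]$, uniformly near $\theta_0$. The functions and their gradients thus converge uniformly, so
$$\nabla F=\lim_{\kappa\to\infty}\nabla F_\kappa=\mathbb E[\nabla_\theta L]+\sum_{S\ne\emptyset}B_S.$$
This proves Corollary 1. Comparison with Proposition 2 gives $\sum_SB_S=B$.

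For general Λ, fix $\theta_1$ near $\theta_0$ and replace $\Lambda(a,\theta,\xi)$ by $\Lambda(a,\theta_1,\xi)$. The replacement has $\partial_\theta\Lambda=0$, and it leaves $B_S(\theta_1)$ and $B(\theta_1)$ unchanged. The case just proved, applied at $\theta_1$, gives the identity. □

## D PROOF OF PROPOSITION 4

Fix $\theta=\theta_0$ and $\kappa\ge1$.

*Step 1: a polynomial rank bound.* Put $h=1/\kappa$ and $\lambda_j=q_j/(1+q_j)$. By (6) and the inequality $t^2e^{-|t|}\le1$, the gated rollout satisfies
$$a_jg_j\le h,\qquad(1-a_j)g_j\ge-h,\qquad\lambda_jg_j^2\le h,\qquad(1-\lambda_j)\,a_j(1-a_j)=h\lambda_j.$$
Let $Y$ be the closed semialgebraic set of all $(h,\lambda,a,\xi)\in[0,1]^{1+2n}\times\mathbb R^m$ satisfying these conditions. Let $R$ be the $n\times(n+m)$ matrix with rows $(1-\lambda_j)\,da_j+\lambda_j\,dg_j$, where the differentials are taken in $(a,\xi)$.

This matrix has rank $n$ throughout $Y$. If $h>0$, the last condition forces $\lambda_j<1$, so the $a$-block is triangular with nonzero diagonal. If $h=0$, then $(a,\xi)\in\mathcal M(\theta_0)$, with $\lambda_j=0$ off $J$ and $\lambda_j=1$ on $P$. The rows are then nonzero combinations of disjoint subsets of the independent differentials in Step 1 of Appendix B.

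The minimum of the least singular value of $R$ over the compact set $Y\cap\{\|\xi\|\le\rho\}$ is a positive semialgebraic function of ρ. Semialgebraic functions of one variable grow at most polynomially. Applied to the reciprocal, this shows that the minimum is at least $c(1+\rho)^{-k}$ for some $c>0$ and $k$. Likewise, $\partial_\theta g$ has polynomial growth in ξ.

*Step 2: mass on cubes.* Fix a unit vector $e\in\mathbb R^d$. Equation (2) says that $(D_\theta a^\kappa e,0)$ solves
$$Rx=-\operatorname{diag}(\lambda)\,\partial_\theta g\,e.$$
By Step 1, the least-norm solution $(u,v)$ is polynomially bounded in ξ, uniformly in κ. Differentiating the gates in ξ shows that $\ker R=\{(D_\xi a^\kappa v',v'):v'\in\mathbb R^m\}$. Thus $D_\theta a^\kappa e=u-D_\xi a^\kappa v$, and
$$\|D_\theta a^\kappa\|\le C(1+\|\xi\|)^{k'}\big(1+\|D_\xi a^\kappa\|\big).$$

The map $(\kappa,\xi)\mapsto a^\kappa$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure, a definable family of functions of one variable has a uniformly bounded number of intervals of monotonicity (van den Dries, 1998). Since $0\le a_j^\kappa\le1$, its variation on every coordinate line is bounded independently of the line and of κ.

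Consequently $\int_W\|D_\xi a^\kappa\|\,d\xi\le C$ for every open cube $W$ of side 2 centered at an integer point. The decay hypothesis gives
$$\sum_W\ \sup_{\kappa\ge1}\int_W\|Z_\kappa\|\,p\,d\xi<\infty.\tag{10}$$

*Step 3: removing the cutoff.* Let $\mathcal B$ be the vector-valued measure on Σ given by the integrands in (1). The proof of Theorem 1 does not use the positivity or normalization of $p$ in obtaining the limit. It therefore gives
$$\int\zeta Z_\kappa\,p\,d\xi\longrightarrow\int\zeta\,d\mathcal B$$
for every continuous, compactly supported ζ.

Take the supremum over $|\zeta|\le1$ supported in $W$. The variation of each component of $\mathcal B$ on $W$ is then at most the corresponding term of (10). The sets $\Sigma_j$ are disjoint, so (1) converges absolutely. Finally, (10) makes the tails of $\int\|Z_\kappa\|p\,d\xi$ uniformly small, so we may let ζ increase to 1. □

## E PROOFS OF PROPOSITIONS 5 AND 6 AND COROLLARY 2

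*Proof of Proposition 5.* Suppose $S$ is not live, and let $T$ be the support of $p\,c_S$. Then $\max_{j\in S}|g_j|$ is bounded away from zero on the compact set $\mathcal M(\theta_0)\cap T$. By Lemma 1, the same holds at gated points of $T$ for large κ. Hence $\|c_Sq_S\|=O(\kappa^ne^{-c\kappa})$ uniformly on $\{p>0\}$, for some $c>0$. All paths are $O(\kappa^n)$, so those that are not live can be discarded.

For any paths $S$ and $S'$,
$$q_Sq_{S'}=\kappa^{|S\cap S'|}\,q_{S\cup S'}\prod_{j\in S\cap S'}a_j^\kappa(1-a_j^\kappa).$$
Proposition 3 therefore gives
$$\kappa^{-|S\cap S'|}\,\mathbb E\langle c_Sq_S,c_{S'}q_{S'}\rangle\longrightarrow\int_{\mathcal M_{S\cup S'}}\langle c_S,c_{S'}\rangle\prod_{j\in S\cap S'}a_j(1-a_j)\;p\,d\nu_{S\cup S'}.$$
For live paths, $|S\cap S'|\le\ell$, with equality only if $S=S'$ and $|S|=\ell$. Expand $\|Z_\kappa\|^2$ using (3) and divide by $\kappa^\ell$. Only these diagonal terms remain in the limit. Paths that are not live add zero to the stated sum, because $p\,c_S$ vanishes on $\mathcal M_S$. □

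*Proof of Proposition 6.* By (3) and the last assertion of Proposition 3, $h\mapsto\mathbb E[Z_{1/h}]$ is smooth up to $h=0$. Its value there is $B$, by Theorem 1. Taylor's theorem gives the expansion. □

*Proof of Corollary 2.* The weights exist because the Vandermonde matrix with nodes $1,\frac12,\dots,\frac1r$ is invertible. They cancel the first $r-1$ correction terms in Proposition 6, leaving bias $O(\kappa^{-r})$. By Proposition 5, the covariance of the sample mean has trace $O(\kappa^\ell/N)$. The mean-squared error is thus $O(\kappa^{-2r}+\kappa^\ell/N)$, and the stated κ balances the two terms. □
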